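# The Exact Gap between Single-Vector and Joint Uniform Recovery of Block Sparse Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

For ordinary sparsity, a matrix that allows uniform recovery of single vectors also allows uniform joint recovery from any number of measurement vectors. We show that this principle fails for block sparsity, both for the block multiple measurement vectors (BMMV) algorithm and for mixed-norm minimization. Consider noiseless recovery of up to $K$ blocks of length $d$. Uniform recovery from $h$ vectors implies uniform recovery from more vectors, for every matrix, exactly when $K<(h+1)(h+2)/2$ or the blocks are short. Short means $d\le h$ for BMMV and $d=1$ for the convex program. For both methods we find the optimal comparison constant for every block length and every two numbers of vectors. On a fixed support, Gaussian matrices also exhibit the gap (for the convex program, with unequal block lengths). Finally, a spectral selection rule removes the gap for BMMV, and, up to scale, exactly one block norm invariant under orthogonal mixing of the vectors removes it for the convex program.

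## Keywords

Support Recovery, Block Joint Sparsity, BMMV Algorithm, Null Space Property, Grothendieck Inequality

## 1. Introduction

Compressed sensing reconstructs a sparse vector from a small number of linear measurements. When $H$ signals with a common support are measured by one matrix $\Psi\in\mathbb R^{M\times N}$, we obtain the multiple measurement vector model

$$Y=\Psi X+V,\tag{1}$$

where $X\in\mathbb R^{N\times H}$ and $V$ is noise. In the block model, the rows of $X$ and the columns of $\Psi$ are divided into blocks $X[i]$ and $\Psi[i]$ of lengths $d_i\le d$, for $1\le i\le P$. We say that $\Psi$ has *block length $d$* if every $d_i=d$. The matrix $X$ is block $K$-joint sparse if $\operatorname{supp}(X)=\{i:X[i]\ne0\}$ has at most $K$ elements.

Two standard reconstruction methods are the mixed-norm program

$$\min_{X'}\ \sum_{i=1}^P\|X'[i]\|_F\quad\text{s.t. }\Psi X'=Y,\tag{2}$$

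and the BMMV algorithm of Fu *et al.* [1]. For $H=1$, BMMV is block orthogonal matching pursuit (BOMP).

> **Algorithm 1** (BMMV). Set $R=Y$ and $\Gamma=\varnothing$. While $\|R\|_F>\varepsilon$:
>
> 1. Choose an index $i$ that maximizes $\|\Psi[i]^TR\|_F$.
> 2. Add $i$ to $\Gamma$.
> 3. Compute the least squares solution $\hat X$ supported in $\Gamma$.
> 4. Set $R=Y-\Psi\hat X$.

Shi, Wang and Luo [2] proved that BMMV succeeds without noise if the block restricted isometry constant satisfies $\delta_{K+1}<1/\sqrt{K+1}$. Pan and Zhang [3] obtained exact support recovery for $\|V\|_F\le\varepsilon$ under the same condition, provided that every nonzero block has norm greater than $2\varepsilon/(1-\sqrt{K+1}\,\delta_{K+1})$. They proposed variable block lengths and improved algorithms as topics for further study. These conditions coincide with those for BOMP [4] and do not involve $H$. The reason is that BMMV is BOMP applied to $\Psi\otimes I_H$, and this matrix has the same block isometry constants as $\Psi$ (see also [5]).

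Such results leave open whether recovery itself depends on $H$. For $d=1$ it does not, in the worst case. Tropp's exact recovery condition [6] governs the greedy algorithm for every $H$ [7] [8]. For program (2), Foucart and Gribonval [9] proved that the null space properties for one and two vectors are equivalent. Lai and Liu [10] answered their question by extending this to all $H$. Individual signals can behave differently under joint and separate decoding [11], but the uniform guarantees agree.

To our knowledge, the corresponding question for blocks has not been decided. We answer it for both methods.

- **Classification (Theorem 11).** We find all $(K,d,h)$ for which noiseless uniform recovery from $h$ vectors implies uniform recovery from more vectors. For every $d\ge2$ and $K\ge3$, either method can recover all block $K$-sparse vectors and still fail on a matrix with three nonzero blocks and two columns.
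- **Optimal constants (Theorem 9).** We determine the exact margin needed with $h$ vectors to guarantee recovery with $H$ vectors. It is less than $\sqrt{\pi/2}$, and in general it differs between the two methods.
- **Gaussian matrices (Theorems 14 and 15).** On a fixed support, the number of measurements needed by BMMV increases with $H$ until $H=d$. Program (2) also needs more measurements for many vectors than for one when the active blocks are short and the others are long.
- **Methods without a gap (Theorems 17 and 18).** We give a greedy rule and a convex penalty that inherit noiseless uniform recovery from the single-vector case. The greedy rule also has a support guarantee in noise.

Our averaging argument follows the idea of [10] and of the positive semidefinite Grothendieck inequality [12] [13]. The constant that we obtain for BMMV already occurs in [12] in another setting. Remark 10 explains this connection and one with work of Bach [14].

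## 2. Preliminaries

### 2.1. Notation

All matrices are real. We write $\|\cdot\|_2$ for the Euclidean or spectral norm, and

$$\|Z\|_\Gamma=\sum_{i\in\Gamma}\|Z[i]\|_F .$$

The submatrices formed by the blocks in $\Gamma$ are $\Psi[\Gamma]$ and $Z[\Gamma]$. The orthogonal projector onto the range of $\Psi[\Gamma]$ is $\mathscr P[\Gamma]$, and $\delta_K=\max_{|\Gamma|\le K}\|\Psi[\Gamma]^T\Psi[\Gamma]-I\|_2$. The matrix $J_s$ consists of the first $s$ columns of an identity matrix.

Let $\chi_n$ be the length of a standard Gaussian vector in $\mathbb R^n$, and put

$$\gamma(n)=(\mathbb E\chi_n)^2/n .$$

This sequence increases strictly to $1$ [12]. We have $\gamma(1)=2/\pi$, $\gamma(2)=\pi/4$ and $\gamma(4)=9\pi/32$.

Take $V=0$ and $\varepsilon=0$. A method is **$H$-exact on $\Omega$** if $\Psi[\Omega]$ has full column rank and the following holds for every $X\in\mathbb R^{N\times H}$ supported in $\Omega$:

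- for program (2), $X$ is the unique minimizer;
- for BMMV, only indices in $\Omega$ are selected, however ties are broken, so that $X$ is recovered within $|\Omega|$ iterations.

A method is **$(K,H)$-exact** if it is $H$-exact on every $\Omega$ with $|\Omega|\le K$.

When $\Psi[\Omega]$ has full column rank, put $T_j=\Psi[\Omega]^\dagger\Psi[j]$ and

$$\theta_H(\Omega)=\max_{\substack{0\ne Z\in\mathbb R^{N\times H}\\ \Psi Z=0}}\frac{\|Z\|_\Omega}{\|Z\|_{\Omega^c}},\qquad 
\rho_H(\Omega)=\max_{j\notin\Omega}\ \max_{\substack{U\in\mathbb R^{d_j\times H}\\ \|U\|_F=1}}\|T_jU\|_\Omega .$$

An empty maximum is zero. Both quantities are nondecreasing in $H$. We define $\theta_\nu$ like $\theta_H$, with a norm $\nu$ replacing the Frobenius norm on each block.

The kernel of $\Psi^{(j)}=\big[\Psi[\Omega],\ \mathscr P[\Omega]\Psi[j]\big]$ consists of the vectors $(-T_ju,u)$. Therefore

$$\rho_H(\Omega)=\max_{j\notin\Omega}\ \theta_H(\Omega;\Psi^{(j)}).\tag{3}$$

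Every $Z$ with $\Psi Z=0$ satisfies

$$Z[\Omega]=-\sum_{j\notin\Omega}T_jZ[j],\tag{4}$$

so $\theta_H(\Omega)\le\rho_H(\Omega)$.

### 2.2. Some Useful Lemmas

The first two lemmas are the usual null space and exact recovery criteria in the present setting (compare [6] [11] [15]). In both, $\Psi[\Omega]$ has full column rank.

**Lemma 1** *Program (2) is $H$-exact on $\Omega$ if and only if $\theta_H(\Omega)<1$. If $\theta_H(\Omega)>1$, it fails on a nonempty open set of matrices supported in $\Omega$. The same holds for any block norm $\nu$, with $\theta_\nu$ in place of $\theta_H$.*

**Proof.** Adding a kernel matrix $Z$ to $X$ increases the objective by at least $\|Z\|_{\Omega^c}-\|Z\|_\Omega$. This gives sufficiency. Conversely, let $Z$ attain $\theta_H(\Omega)\ge1$, and let $X$ agree with $Z$ on $\Omega$ and vanish elsewhere. Then $X-Z$ is feasible and has no larger objective. If $\theta_H(\Omega)>1$, the comparison is strict and persists near $X$. ∎

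**Lemma 2** *If the columns of $R\in\mathbb R^{M\times H}$ lie in the range of $\Psi[\Omega]$, then*

$$\max_{j\notin\Omega}\|\Psi[j]^TR\|_F\le\rho_H(\Omega)\max_{i\in\Omega}\|\Psi[i]^TR\|_F.\tag{5}$$

*BMMV is $H$-exact on $\Omega$ if and only if $\rho_H(\Omega)<1$. If $\rho_H(\Omega)>1$, its first selection is wrong on a nonempty open set of matrices supported in $\Omega$.*

**Proof.** We have $\Psi[j]^TR=T_j^TW$, where $W=\Psi[\Omega]^TR$. By duality, the maximum of $\|T_j^TW\|_F$ subject to $\max_i\|W[i]\|_F\le1$ equals $\max_{\|U\|_F=1}\|T_jU\|_\Omega$. This proves (5), and sufficiency follows by induction on the iterations.

Every $W$ arises from some $R=\Psi X$ with $X$ supported in $\Omega$. Hence equality in (5) occurs in the first iteration for some $X\ne0$. This and continuity give the other assertions. ∎

**Lemma 3** *Let $Q$ be an integrable random matrix with $n$ rows whose law is invariant under left multiplication by orthogonal matrices. Put $m(B)=\mathbb E\|BQ\|_F$. If $\operatorname{rank}B\le r\le n$, then*

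$$m(J_1^T)\|B\|_F\le m(B)\le\frac{m(J_r^T)}{\sqrt r}\|B\|_F .$$

*The first inequality is an equality if $\operatorname{rank}B\le1$.*

**Proof.** Let $\sigma_l$ be the singular values of $B$ and $Q_l$ the rows of $Q$. By invariance,
$$m(B)=\mathbb E\Big(\sum_{l\le r}\sigma_l^2\|Q_l\|_2^2\Big)^{1/2}.$$
This is a symmetric concave function of $(\sigma_1^2,\dots,\sigma_r^2)$. On the simplex $\sum_l\sigma_l^2=1$, it is smallest at the vertices and largest at the center. ∎

**Lemma 4** *For independent, identically distributed, integrable random matrices $B_i$,*

$$\mathbb E\max_{\|U\|_F=1}\Big|\frac1k\sum_{i\le k}\|B_iU\|_F-\mathbb E\|B_1U\|_F\Big|\to0,$$

*where $U$ has a fixed size. In particular, if the $G_i$ are independent standard Gaussian $a\times p$ matrices, then, in $L^1$,*

$$\max_{U\in\mathbb R^{p\times n},\ \|U\|_F=1}\frac1k\sum_{i\le k}\|G_iU\|_F\to\sqrt{a\,\gamma\big(a\min(p,n)\big)}.\tag{6}$$

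**Proof.** The function $U\mapsto\|B_iU\|_F$ is $\|B_i\|_F$-Lipschitz, so it suffices to apply the law of large numbers on finite nets of the unit sphere. By Lemma 3, the maximum of $\mathbb E\|G_1U\|_F$ is $\mathbb E\chi_{ar}/\sqrt r$, where $r=\min(p,n)$. This gives (6). ∎

We also use the following published results.

**Lemma 5**

*(a) ([16], Chapters 8 and 9) An $L$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $t$ with probability at most $2e^{-t^2/(2L^2)}$. For $n\ge s$, the singular values of a standard Gaussian $n\times s$ matrix lie within $\sqrt s+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.*

*(b) (Gordon; [16], Theorem 9.21) Let $\Phi\in\mathbb R^{M\times N}$ and $g\in\mathbb R^N$ be standard Gaussian. Let $\mathcal S$ be a closed set of unit vectors with $t=\mathbb E\chi_M-\mathbb E\max_{z\in\mathcal S}\langle g,z\rangle>0$. Then $\ker\Phi$ meets $\mathcal S$ with probability at most $e^{-t^2/2}$.*

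*(c) (Wachter [17]) Let $\Pi$ be a fixed orthogonal projector of rank $s$ in $\mathbb R^N$, and let $\Pi'$ project onto a uniformly random subspace of codimension $M$. Suppose $s/N\to\beta$ and $M/N\to\alpha$, with $0<\beta<\alpha<1$. The empirical eigenvalue distribution of $\Pi'\Pi\Pi'$ converges in probability to a law whose support contains*
$$\lambda_+=\big(\sqrt{\alpha\beta}+\sqrt{(1-\alpha)(1-\beta)}\big)^2.$$

*(d) ([18], Theorem 5.17) Let $f$ be a function of independent Haar matrices in $SO(H)$, $H\ge3$. If $f$ is $L$-Lipschitz for the $\ell_2$ sum of the Frobenius distances, then $\Pr(f\ge\mathbb Ef+t)\le e^{-(H-2)t^2/(24L^2)}$.*

## 3. Main Results

We begin with two constructions. Each makes one chosen support difficult while keeping all other supports under control.

**Lemma 6** *(a) Suppose that $A_1,\dots,A_k,B_1,\dots,B_k\in\mathbb R^{d\times H}$ and $\tau>0$ satisfy*

$$\sum_i\|A_iQ\|_F<\tau\sum_i\|B_iQ\|_F\quad\text{for all }0\ne Q\in\mathbb R^{H\times h}.\tag{7}$$

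*For every $K\ge k$ there are a matrix $\Psi$ of block length $d$ and a set $\Omega$ of size $k$ such that $\theta_h(\Gamma)<\tau$ for all $|\Gamma|\le K$, while*

$$\theta_\nu(\Omega)\ge\frac{\sum_i\nu(A_i)}{\sum_i\nu(B_i)}\quad\text{for every norm }\nu\text{ on }\mathbb R^{d\times H}.$$

*(b) Let $O$ be Haar distributed in $O(H)$. If $\mathbb E\|AOQ\|_F<\tau\,\mathbb E\|BOQ\|_F$ for all nonzero $Q\in\mathbb R^{H\times h}$, then (7) holds with $A_i=AO_i$ and $B_i=BO_i$ for some $k$ and some orthogonal $O_1,\dots,O_k$.*

**Proof.** (a) Put $b(Q)=\sum_i\|B_iQ\|_F$, which is positive for $Q\ne0$. By compactness, (7) remains true for some $\tau'<\tau$.

Form $Z$ by stacking the blocks $A_1,\dots,A_k$, followed by $L>K$ copies of each $B_i/L$. Let $\Omega$ index the first $k$ blocks, and choose $\Psi$ whose kernel is the range of $Z$. Testing with $Z$ gives the lower bound on $\theta_\nu(\Omega)$.

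A nonzero kernel vector has at least $L$ nonzero blocks, so $\Psi[\Gamma]$ has full column rank for $|\Gamma|\le K$. Every kernel matrix with $h$ columns has the form $ZQ$, and

$$\|ZQ\|_\Gamma\le(\tau'+K/L)\,b(Q),\qquad \|ZQ\|_{\Gamma^c}\ge(1-K/L)\,b(Q).$$

For large $L$, the ratio is less than $\tau$.

(b) The assumed inequality has a positive margin on the sphere $\|Q\|_F=1$. Draw the $O_i$ independently from Haar measure and apply Lemma 4. ∎

**Lemma 7** *Let $r\le d$, and let $F\in\mathbb R^{k\times r}$ have rows $f_i^T$ and satisfy $F^TF=I$. Put*

$$\varphi_n=\max_{U\in\mathbb R^{r\times n},\ \|U\|_F=1}\ \sum_i\|f_i^TU\|_2 .$$

*Let $0<\delta<1$ and $t=\delta/\sqrt{1-\delta^2}$. There is a matrix with $k+1$ blocks of length $d$ and $\delta_{k+1}\le\delta$ such that, for $\Omega=\{1,\dots,k\}$ and all $n$ and $\Gamma$,*

$$\rho_n(\Omega)=t\varphi_n,\qquad \rho_n(\Gamma)\le\max\Big\{t\varphi_n,\ \delta\sqrt{1-\delta^2}\,(1+t\varphi_1)\Big\}.\tag{8}$$

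*In particular, BMMV is $n$-exact on every support if $t\varphi_n<1$.*

**Proof.** We adapt the matrices used to prove sharpness of isometry bounds for greedy algorithms (compare [4]). Take

$$\Psi=\begin{bmatrix}\sqrt{1-\delta^2}\,I_k&\delta F\\0&I_r\end{bmatrix}.$$

Each of the first $k$ columns is a block, and the last $r$ columns form block $k+1$. The eigenvalues of $\Psi^T\Psi$ belong to $\{1-\delta,\,1-\delta^2,\,1+\delta\}$.

Suppose $\Gamma\subseteq\Omega$. The other columns in $\Omega$ are orthogonal to $\Psi[\Gamma]$, and $\Psi[\Gamma]^\dagger\Psi[k+1]$ has rows $tf_i^T$ for $i\in\Gamma$. Hence $\rho_n(\Gamma)\le t\varphi_n$, with equality for $\Gamma=\Omega$.

Now suppose $\Gamma=\Gamma'\cup\{k+1\}$ with $\Gamma'\subseteq\Omega$, and let $i\in\Omega\setminus\Gamma'$. Write $\Psi[\Gamma]^\dagger\Psi[i]=(x,u)$. The normal equations give

$$x_l=-tf_l^Tu\quad(l\in\Gamma'),\qquad \Big(I+\delta^2\sum_{l\in\Omega\setminus\Gamma'}f_lf_l^T\Big)u=\delta\sqrt{1-\delta^2}\,f_i .$$

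Since $\|f_i\|_2\le1$, we get $\|u\|_2\le\delta\sqrt{1-\delta^2}$ and $\|x\|_1\le t\varphi_1\|u\|_2$. Block $i$ has a single column, so its contribution to $\rho_n(\Gamma)$ is $\|x\|_1+\|u\|_2$. This proves (8). The last assertion follows from $\varphi_1\le\varphi_n$ and $\delta\sqrt{1-\delta^2}\le1/2$.

Finally, fill each block to length $d$ with orthonormal columns in new coordinates. This changes neither the $\rho_n$ nor the isometry bound. ∎

**Remark 8** *The examples obtained from these lemmas can be made to have arbitrarily small $M/N$. Take the direct sum with a large, very wide, normalized Gaussian matrix whose constant $\delta_{K+1}=\eta$ is small [16]. That summand satisfies $\theta_H\le\rho_H\le\sqrt K\eta/(1-\eta)$ on all supports of size at most $K$. Each of $\theta_H$, $\rho_H$ and $\delta_{K+1}$ for a direct sum is the larger of its values for the two summands.*

We can now compare any two numbers of measurement vectors. For $1\le h\le H$, let $O$ be Haar distributed in $O(H)$ and define

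$$\kappa_p=\mathbb E\|J_p^TOJ_h\|_F,\qquad C(d,h,H)=\frac{\kappa_r}{\sqrt r\,\kappa_1},\qquad r=\min(d,H).$$

Thus $\kappa_p$ is the expected norm of a $p\times h$ corner of $O$. We have $\kappa_1=\mathbb E\chi_h/\mathbb E\chi_H$. Also $\kappa_r\le\sqrt{rh/H}$, with equality for $r=H$. Consequently,

$$C(d,h,H)\le\sqrt{\gamma(H)/\gamma(h)}<\sqrt{\pi/2},\tag{9}$$

and the first inequality is an equality if $d\ge H$. Other explicit values are

$$C(1,h,H)=1,\qquad C(d,1,H)=\sqrt{\tfrac\pi2\gamma(r)},\qquad \lim_{H\to\infty}C(d,h,H)=\sqrt{\frac{\gamma(dh)}{\gamma(h)}}.$$

The limit holds because a fixed corner of $\sqrt H\,O$ converges in law to a Gaussian matrix and has bounded second moment.

**Theorem 9** *Let $1\le h\le H$, $r=\min(d,H)$ and $s=\min(d,h)$. If all blocks have length at most $d$ and $\Psi[\Omega]$ has full column rank, then*

$$\theta_H(\Omega)\le C(d,h,H)\,\theta_h(\Omega),\tag{10}$$

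$$\rho_H(\Omega)\le\sqrt{\gamma(r)/\gamma(s)}\ \rho_h(\Omega).\tag{11}$$

*Both constants are optimal, even when a margin is assumed on all supports. More precisely, let $1\le c<C(d,h,H)$. There is a $k$ such that, for every $K\ge k$, some matrix of block length $d$ satisfies*

$$\theta_h(\Gamma)<1/c\ \text{ for all }|\Gamma|\le K,\qquad \theta_H(\Omega)>1\ \text{ for some }|\Omega|=k .$$

*The same statement holds for $\rho$ when $1\le c<\sqrt{\gamma(r)/\gamma(s)}$.*

**Proof.** *Upper bounds.* If $\Psi Z=0$, then $\|ZOJ_h\|_\Omega\le\theta_h\|ZOJ_h\|_{\Omega^c}$. Every block of $Z$ has rank at most $r$. Taking expectations and using Lemma 3 gives

$$\kappa_1\|Z\|_\Omega\le\theta_h\frac{\kappa_r}{\sqrt r}\|Z\|_{\Omega^c},$$

which is (10).

The quantity $\|T_jU\|_\Omega$ depends on $U$ only through $UU^T$, which has rank at most $d$. Hence $\rho_H=\rho_r$ and $\rho_h=\rho_s$. Apply (10), with $(s,r)$ in place of $(h,H)$, to the matrices in (3). Together with (9), this proves (11).

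*Optimality of (10).* The main point is the inequality

$$\mathbb E\|J_r^TOQ\|_F\ge\frac{\kappa_r}{\kappa_1}\,\mathbb E\|J_1^TOQ\|_F\quad\text{for every }Q\in\mathbb R^{H\times h}.\tag{12}$$

To prove it, write $Q=O_0J_hS$, with $O_0$ orthogonal and $S\in\mathbb R^{h\times h}$. Then $OQ$ has the law of $OJ_hO'S$, where $O'$ is an independent Haar matrix in $O(h)$. Put $e=\mathbb E\|J_1^TO'S\|_F$. Condition on $O$ and apply Lemma 3 to the random matrix $O'S$. Averaging over $O$ then gives

$$\mathbb E\|J_p^TOQ\|_F\ge e\,\kappa_p,$$

with equality for $p=1$. This proves (12).

Choose $1<u<C(d,h,H)/c$. Let $A=uJ_1^T$ and $B=J_r^T/\sqrt r$, with zero rows added to make them $d\times H$. By (12),
$$\mathbb E\|AOQ\|_F<c^{-1}\mathbb E\|BOQ\|_F\qquad(Q\ne0).$$
Lemma 6 supplies a matrix with $\theta_h(\Gamma)<1/c$ for all $|\Gamma|\le K$ and $\theta_H(\Omega)\ge\|A\|_F/\|B\|_F=u>1$.

*Optimality of (11).* In Lemma 7, take $F=G(G^TG)^{-1/2}$ with $G$ a standard Gaussian $k\times r$ matrix. Since $G^TG/k\to I$, (6) gives

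$$\varphi_H/\sqrt k\to\sqrt{\gamma(r)},\qquad \varphi_h/\sqrt k\to\sqrt{\gamma(s)}$$

in probability. Choose $u$ with $\gamma(r)^{-1/2}<u<c^{-1}\gamma(s)^{-1/2}$, and put $t=u/\sqrt k$. Then $\delta\to0$, and the second term of the maximum in (8) tends to zero. For large $k$, some realization of $F$ therefore gives $\rho_H(\Omega)>1$ and $\rho_h(\Gamma)<1/c$ for every $\Gamma$. ∎

**Remark 10** *The ratio $\gamma(r)/\gamma(s)$ is the lower bound of Briët, Buhrman and Toner [12] for a rank-constrained Grothendieck constant. Our choice of $F$ discretizes the example they use, which goes back to Grothendieck. Related upper bounds appear in [13].*

*Bach [14] used $\rho_1<1$ as a consistency condition for the group Lasso and bounded $\rho_1^2$ by a semidefinite program. By the duality in Lemma 2, the value of that program, maximized over $j$, is $\sup_H\rho_H^2=\rho_d^2$. Thus his relaxation is the exact recovery criterion for BMMV when $H\ge d$.*

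We next determine when no margin is needed.

**Theorem 11** *Let $K,d,h$ be positive integers, and let $H>h$. Consider the assertion that $(K,h)$-exactness implies $(K,H)$-exactness for every matrix of block length $d$.*

*(a) For BMMV, it holds if and only if $d\le h$ or $K<(h+1)(h+2)/2$.*

*(b) For program (2), it holds if and only if $d=1$ or $K<(h+1)(h+2)/2$.*

*In every other case, there is a $(K,h)$-exact example that fails with $h+1$ columns on a nonempty open set of matrices supported in a set of $(h+1)(h+2)/2$ blocks.*

**Proof.** *Sufficiency.* The cases $d\le h$ in (a) and $d=1$ in (b) follow from Theorem 9. For the remaining case, we show that $\theta_H(\Omega)=\theta_h(\Omega)$ whenever $|\Omega|<(h+1)(h+2)/2$. By (3), the same then holds for $\rho$. We use the rank reduction method of Barvinok and Pataki [19] [20].

Assume $\theta_H(\Omega)>0$, and choose a maximizer $Z$ of least rank $p$. The block norms depend only on $ZZ^T$, so we may take $Z$ to have $p$ independent columns.

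Suppose $p(p+1)/2>|\Omega|$. Then there is a nonzero symmetric $p\times p$ matrix $S$ with

$$\operatorname{tr}\big(Z[i]SZ[i]^T\big)=0\quad(i\in\Omega).$$

On the interval where $I+uS\succeq0$, put $Z_u=Z(I+uS)^{1/2}$. These are kernel matrices, and $\|Z_u\|_\Omega$ is a positive constant. The function $\|Z_u\|_{\Omega^c}$ is a sum of square roots of affine functions of $u$, so it is concave. It has a minimum at the interior point $u=0$, and hence is constant. The interval has a finite endpoint, at which $Z_u$ is a maximizer of smaller rank. This is a contradiction. Thus $p(p+1)/2\le|\Omega|$, and so $p\le h$.

*Necessity.* Put $r=h+1$ and $k=r(r+1)/2\le K$. Consider the $k$ vectors

$$(e_p-e_q)/\sqrt{r+1},\qquad 1\le p<q\le r+1.$$

They lie in the hyperplane of vectors with coordinate sum zero. Identify this hyperplane isometrically with $\mathbb R^r$, and call the vectors $f_1,\dots,f_k$. They have equal norms, and $\sum_if_if_i^T=I_r$. Their outer products are linearly independent, as the off-diagonal entries in $\mathbb R^{r+1}$ show. These products therefore span the symmetric $r\times r$ matrices.

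If the numbers $\|f_i^TU\|_2$ are all equal, then $f_i^T(UU^T-\lambda I)f_i=0$ for all $i$ and some $\lambda$. Hence $UU^T=\lambda I_r$. Since $h<r$, we conclude that

$$\text{for }0\ne U\in\mathbb R^{r\times h},\text{ the numbers }\|f_i^TU\|_2\text{ are not all equal.}\tag{13}$$

For (a), assume $d\ge r$ and use these vectors in Lemma 7. The Cauchy–Schwarz inequality gives $\varphi_n\le\sqrt k$. Equality holds for $n=r$, with $U=I_r/\sqrt r$. By (13) and compactness, $\varphi_h<\sqrt k$. Any $t$ with

$$1/\sqrt k<t<1/\varphi_h\tag{14}$$

makes BMMV $h$-exact on every support, while $\rho_{h+1}(\Omega)>1$.

For (b), assume $d\ge2$. Let $B_i\in\mathbb R^{d\times r}$ have first two rows $f_i^T/\sqrt2$ and $f_{i+1}^T/\sqrt2$, with indices modulo $k$, and all other rows zero. For $0\ne Q\in\mathbb R^{r\times h}$, put $u_i=\|f_i^TQ\|_2$. By (13),

$$\sum_i\|B_iQ\|_F=\sum_i\sqrt{\frac{u_i^2+u_{i+1}^2}{2}}>\sum_iu_i .$$

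By compactness, this remains true when the right side is multiplied by some fixed $c>1$. Let $A_i$ have first row $cf_i^T$ and all other rows zero. Lemma 6(a), with $\tau=1$, gives a $(K,h)$-exact matrix with $\theta_{h+1}(\Omega)\ge c>1$.

Lemmas 1 and 2 give the open sets. ∎

**Corollary 12** *Let $d\ge2$ and $K\ge3$. For each of the two methods, there is a real matrix for which every real block $K$-sparse vector is recovered, but recovery fails for some two-column matrix with three nonzero blocks. In particular, the real and complex block null space properties of a real matrix are not equivalent.*

**Proof.** Take $h=1$ in Theorem 11, and identify a complex vector with its real and imaginary parts. ∎

Thus the theorems of [9] [10] do not extend to any block length $d\ge2$. For BMMV, the gap opens immediately above the isometry bound of [2] [3].

**Corollary 13** *Let $d\ge2$, $K\ge3$ and $\delta_*>1/\sqrt{K+1}$. There is a matrix with $\delta_{K+1}<\delta_*$ for which BOMP is $(K,1)$-exact, while BMMV makes a wrong first selection for some noiseless two-column signals with $K$ arbitrarily large nonzero blocks.*

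**Proof.** Use $f_i=\sqrt{2/K}\,(\cos(\pi i/K),\sin(\pi i/K))^T$ for $1\le i\le K$. These vectors have equal norms, their outer products sum to $I_2$, and those products span the symmetric $2\times2$ matrices. The argument leading to (14) therefore applies with $k=K$ and $h=1$. As $t\downarrow1/\sqrt K$, we have $\delta\downarrow1/\sqrt{K+1}$. The open failure set contains a signal with all $K$ blocks nonzero, and scaling preserves failure. ∎

The preceding examples were designed to fail. The next two theorems show that the gap also occurs for Gaussian matrices. In both, $\Omega$ is chosen before the matrix is drawn, and recovery is uniform over the signals supported in $\Omega$.

**Theorem 14** *Fix $a\le d$ and $H$. Let $\Psi$ be standard Gaussian. Suppose that $\Omega$ consists of $K$ blocks of length $a$ and that the other $P-K\ge1$ blocks have length $d$. Let $K\to\infty$, with $\log P=o(K)$ and $M/K^2\to c\in(0,\infty)$. Put*

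$$c_H=a\,\gamma\big(a\min(d,H)\big).$$

*The probability that BMMV is $H$-exact on $\Omega$ tends to $1$ if $c>c_H$, and to $0$ if $c<c_H$.*

**Proof.** Write $T_j=(\Psi[\Omega]^T\Psi[\Omega])^{-1/2}G_j$. Conditionally on $\Psi[\Omega]$, the $G_j$ are independent standard Gaussian $Ka\times d$ matrices. The function $f(G)=\max_{\|U\|_F=1}\|GU\|_\Omega$, with $U\in\mathbb R^{d\times H}$, satisfies

$$|f(G)-f(G')|\le\sqrt K\,\|G-G'\|_2.\tag{15}$$

By (6), $\mathbb Ef(G_j)/K\to\sqrt{c_H}$. By Lemma 5(a), the probability that some $f(G_j)$ differs from its mean by more than $\eta K$ is at most $2Pe^{-\eta^2K/2}$. This tends to zero for every $\eta>0$.

Lemma 5(a) also shows that, in probability, $\max_j\|G_j\|_2=O(\sqrt K)$ and

$$\big\|\sqrt M(\Psi[\Omega]^T\Psi[\Omega])^{-1/2}-I\big\|_2\to0 .$$

By (15), replacing $G_j$ by $\sqrt M\,T_j$ changes $f$ by $o(K)$, uniformly in $j$. Hence $\rho_H(\Omega)\to\sqrt{c_H/c}$ in probability. Apply Lemma 2. ∎

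For program (2), we use the customary weights $\sqrt{d_i}$. Equivalently, we take $\Psi[i]=\Phi[i]/\sqrt{d_i}$ with $\Phi$ standard Gaussian.

**Theorem 15** *With this normalization, let $\Omega$ consist of $K$ blocks of fixed length $a$. Let $N\to\infty$, with*

$$\min_{j\notin\Omega}d_j\to\infty,\qquad Ka/N\to\beta\in(0,1/2),\qquad M/N\to\alpha\in(\beta,1).$$

*Put*

$$\alpha_1=1-\big(1-\beta-\beta\sqrt{\gamma(a)}\big)^2,\qquad \alpha_\infty=4\beta(1-\beta).$$

*Then $\alpha_1<\alpha_\infty$, and the following hold with probability tending to one.*

*(a) If $\alpha>\alpha_1$, program (2) is $1$-exact on $\Omega$.*

*(b) If $\alpha>\alpha_\infty$, it is $H$-exact on $\Omega$ for all $H$ simultaneously.*

*(c) If $\alpha<\alpha_\infty$, it is not $H$-exact on $\Omega$ for any $H\ge H_0$, where $H_0$ depends only on $\alpha$ and $\beta$.*

**Proof.** The inequality $\alpha_1<\alpha_\infty$ follows from $\gamma(a)<1$. Put $s=Ka$. Since $\alpha>\beta$, the matrix $\Phi[\Omega]$ has full column rank almost surely for large $N$. By Lemma 1, $H$-exactness means that

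$$\sqrt a\,\|Z\|_\Omega<\sum_{j\notin\Omega}\sqrt{d_j}\,\|Z[j]\|_F\tag{16}$$

for every nonzero $Z\in\mathbb R^{N\times H}$ with $\Phi Z=0$.

(a) We use the Gaussian width method of Stojnic [21]. Let $\mathcal S$ be the set of unit vectors that violate (16). For $z\in\mathcal S$ and $u\ge0$,

$$\langle g,z\rangle\le\sum_{i\in\Omega}\big(\|g[i]\|_2+u\sqrt a\big)\|z[i]\|_2+\sum_{j\notin\Omega}\big(\|g[j]\|_2-u\sqrt{d_j}\big)\|z[j]\|_2 .$$

Apply the Cauchy–Schwarz and Jensen inequalities, together with the identity $\mathbb E(\chi_n\pm u\sqrt n)^2=n(1\pm2u\sqrt{\gamma(n)}+u^2)$. This gives

$$\frac1N\Big(\mathbb E\max_{z\in\mathcal S}\langle g,z\rangle\Big)^2\le1+u^2-2u\big(1-\beta-\beta\sqrt{\gamma(a)}\big)+o(1).$$

For $u=1-\beta-\beta\sqrt{\gamma(a)}$, the right side is $\alpha_1+o(1)$. Lemma 5(b) proves (a).

(b) Repeat this computation with $\Omega$ merged into one block of length $s$. Since $\gamma(s)\to1$, the bound becomes $\alpha_\infty$. Thus, with probability tending to one,

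$$\sqrt s\,\|z[\Omega]\|_2<\sum_{j\notin\Omega}\sqrt{d_j}\,\|z[j]\|_2\quad\text{for all }0\ne z\in\ker\Phi .$$

Apply this to the columns of a nonzero kernel matrix $Z$, sum the squares, and use Minkowski's inequality. We obtain
$$\sqrt s\,\|Z[\Omega]\|_F<\sum_{j\notin\Omega}\sqrt{d_j}\,\|Z[j]\|_F.$$
This implies (16), because $\sqrt a\,\|Z\|_\Omega\le\sqrt s\,\|Z[\Omega]\|_F$.

(c) Write $\beta=\sin^2\xi$ and $\alpha=\sin^2\zeta$ with acute angles. Then $\xi<\zeta<2\xi$, so

$$\lambda_+=\cos^2(\zeta-\xi)>1-\beta .$$

Fix $\lambda\in(1-\beta,\lambda_+)$. Since $\beta\lambda>(1-\beta)(1-\lambda)$, we can choose $H=H_0$ so that

$$\gamma(H)\,\beta\lambda>(1-\beta)(1-\lambda).\tag{17}$$

By Lemma 5(c), with probability tending to one, $\ker\Phi$ contains an $H$-dimensional subspace on which $\|z[\Omega]\|_2^2\ge\lambda\|z\|_2^2$. Choose a basis $Z$ of this subspace such that $Z[\Omega]$ has orthonormal columns. Then

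$$\sum_{j\notin\Omega}\sqrt{d_j}\,\|Z[j]\|_F\le\sqrt{N-s}\,\|Z[\Omega^c]\|_F\le\sqrt{(N-s)H(1-\lambda)/\lambda}.\tag{18}$$

Let $O$ be an independent Haar matrix in $O(s)$. Replace $\Phi[\Omega]$ by $\Phi[\Omega]O^T$ and $Z[\Omega]$ by $OZ[\Omega]$. This preserves the law of $\Phi$, the relation $\Phi Z=0$, and (18). The new $Z[\Omega]$ has the law of $G(G^TG)^{-1/2}$, where $G$ is a standard Gaussian $s\times H$ matrix. By the law of large numbers,

$$\sqrt a\,\|Z\|_\Omega=(1+o(1))\sqrt{sH\gamma(aH)}$$

in probability. By (17) and $\gamma(aH)\ge\gamma(H)$, this exceeds the right side of (18). Hence (16) fails for $H_0$ columns, and therefore for every larger number. ∎

**Remark 16** *For $a=d=2$, Theorem 14 gives the thresholds $M\sim\pi K^2/2$ for one vector and $M\sim9\pi K^2/16$ for two or more. For $a=1$, Gaussian matrices asymptotically attain the optimal constant in (11). In Theorem 15, the values $a=1$ and $\beta=0.1$ give $\alpha_1<0.328$ and $\alpha_\infty=0.36$.*

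In both methods, the gap comes from using the Frobenius norm on the blocks. We finish by changing that norm.

**Theorem 17** *Use the spectral norm in the selection step and the stopping rule of Algorithm 1. For every $H$, the modified algorithm is $H$-exact on $\Omega$ if and only if BOMP is exact on $\Omega$.*

*Moreover, suppose that $\operatorname{supp}(X)=\Omega$, $\rho_1(\Omega)<1$ and $\|V\|_2\le\varepsilon$. Put $\lambda=\lambda_{\min}(\Psi[\Omega]^T\Psi[\Omega])$, $b=\max_j\|\Psi[j]\|_2$ and $r=\min(d,H)$. If*

$$\min_{i\in\Omega}\|X[i]\|_F>\frac{2b\sqrt r\,\varepsilon}{\lambda\,(1-\rho_1(\Omega))},\tag{19}$$

*then the algorithm stops after exactly $|\Omega|$ iterations and returns the support $\Omega$.*

**Proof.** Suppose that the selected set is $\Gamma\subsetneq\Omega$. Put

$$R_0=(I-\mathscr P[\Gamma])\Psi X,\qquad \mu=\max_{i\in\Omega}\|\Psi[i]^TR_0\|_2 .$$

Applying (5) to $R_0v$ for every unit vector $v$ gives $\|\Psi[j]^TR_0\|_2\le\rho_1\mu$ for $j\notin\Omega$. Since $\mu>0$ whenever $R_0\ne0$, this proves noiseless sufficiency. Signals with one nonzero column prove necessity.

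For the noisy statement, write $R_0=\Psi[\Omega]W$. The matrix $W$ agrees with $X$ on $\Omega\setminus\Gamma$, and $\Psi[\Gamma]^TR_0=0$. Hence

$$\lambda\sum_{i\in\Omega\setminus\Gamma}\|X[i]\|_F^2\le\|R_0\|_F^2=\sum_{i\in\Omega\setminus\Gamma}\langle X[i],\Psi[i]^TR_0\rangle\le\sqrt r\,\mu\sum_{i\in\Omega\setminus\Gamma}\|X[i]\|_F .$$

Thus $\mu\ge\lambda\min_{i\in\Omega}\|X[i]\|_F/\sqrt r$, and (19) gives $(1-\rho_1)\mu>2b\varepsilon$.

Noise changes each score by at most $b\varepsilon$. Therefore $\|R\|_2\ge(\mu-b\varepsilon)/b>\varepsilon$, and the algorithm does not stop. The best score in $\Omega$ is at least $\mu-b\varepsilon>\rho_1\mu+b\varepsilon$, and indices in $\Gamma$ have score zero. So the next index lies in $\Omega\setminus\Gamma$. When $\Gamma=\Omega$, we have $\|R\|_2\le\|V\|_2\le\varepsilon$, and the algorithm stops. ∎

For the convex program, define

$$w(B)=\mathbb E\|Bg\|_2,\qquad g\sim\mathcal N(0,I_H).$$

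This norm is proportional to the Euclidean norm when $d=1$. In general, Lemma 3 gives

$$\sqrt{2/\pi}\,\|B\|_F\le w(B)\le\|B\|_F.\tag{20}$$

We call program (2) with block norm $\nu$ the *$\nu$-program*.

**Theorem 18** *Let all blocks have length $d$.*

*(a) Let $\nu$ be a norm on $\mathbb R^{d\times H}$ with $\nu(BO)=\nu(B)$ for all orthogonal $O$. Then $(K,1)$-exactness of (2) implies $(K,H)$-exactness of the $\nu$-program, for all $\Psi$ and $K$, if and only if $\nu$ is a multiple of $w$.*

*(b) Let $H\ge3$, let $\Psi[\Omega]$ have full column rank, and suppose that*
$$\sum_{i\in\Omega}\|T_j[i]\|_2^2\le\sigma^2\quad\text{for all }j\notin\Omega,\qquad 0<\sigma<\sqrt{2/\pi}.$$
*Let $X_0$ be a fixed matrix supported in $\Omega$, and put $X[i]=X_0[i]O_i$ with independent Haar matrices $O_i\in SO(H)$. Then the $w$-program recovers $X$ from $\Psi X$ with probability at least*

$$1-P\exp\Big(-\frac{(H-2)\big(\sqrt{2/\pi}-\sigma\big)^2}{24\sigma^2}\Big).$$

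**Proof.** (a) If $\Psi Z=0$, then $\|Zg\|_\Omega\le\theta_1(\Omega)\|Zg\|_{\Omega^c}$. Taking expectations gives $\theta_w\le\theta_1$, and Lemma 1 proves sufficiency.

If $\nu/w$ is not constant, choose $A$ and $B$ with $w(A)<w(B)$ and $\nu(A)>\nu(B)$. For a Haar matrix $O$ and $q\in\mathbb R^H$,
$$\mathbb E\|AOq\|_2=\|q\|_2\,w(A)/\mathbb E\chi_H,$$
and likewise for $B$. Lemma 6, with $h=1$ and $\tau=1$, now gives a $(K,1)$-exact matrix and a set $|\Omega|\le K$ with $\theta_\nu(\Omega)\ge\nu(A)/\nu(B)>1$.

(b) We follow the dual certificate argument of Eldar and Rauhut [22]. For $i\in\Omega$, choose a subgradient $U_i$ of $w$ at $X_0[i]$. Then $\|U_i\|_F\le1$ by (20), and $U_iO_i$ is a subgradient at $X[i]$. Put

$$D_j=\sum_{i\in\Omega}T_j[i]^TU_iO_i .$$

If $\Psi Z=0$, then (4) and (20) give

$$\sum_iw(X[i]+Z[i])-\sum_iw(X[i])\ge\sum_{j\notin\Omega}\big(\sqrt{2/\pi}-\|D_j\|_F\big)\|Z[j]\|_F .$$

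So $X$ is the unique minimizer if every $\|D_j\|_F<\sqrt{2/\pi}$.

The $O_i$ are independent and have mean zero, so $\mathbb E\|D_j\|_F^2\le\sigma^2$. Also, $\|D_j\|_F$ is a $\sigma$-Lipschitz function of $(O_i)$. Lemma 5(d) and a union bound complete the proof. ∎

**Remark 19** *Part (b) shows that the norm $w$ still benefits from joint decoding. Its hypothesis involves an $\ell_2$ sum, which can be smaller than $\rho_1(\Omega)$ by a factor of $\sqrt{|\Omega|}$, and the failure probability decays exponentially in $H$.*

## 4. Conclusions and Future Works

Block isometry conditions are the same for every number of measurement vectors, but the exact recovery conditions are not. For BMMV and mixed-norm minimization, we determined when uniform recovery transfers from $h$ to $H$ vectors and the optimal margin needed otherwise. We also showed that the gap occurs for Gaussian matrices on fixed supports, and that a change of block norm removes it.

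Several questions remain open. The constants in Theorem 9 are optimal over all support sizes, and their best values for a prescribed $K\ge(h+1)(h+2)/2$ are not determined here. Theorem 15 uses unequal block lengths, and we do not know whether the Gaussian threshold of program (2) depends on $H$ when all blocks have the same length. Finally, our Gaussian results do not cover recovery on all supports simultaneously.
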